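# Dynamic LATEs under Gradual Take-Up: Minimax Rates with a Static Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static binary instrument identifies the dynamic LATEs of an irreversible treatment if it is valid, it is relevant in the first period, and average effects depend only on exposure (Ferman and Tecchio 2025). When take-up is gradual, however, the first stage becomes strong only later. I derive minimax rates under the same identifying assumptions, for bounded outcomes and a random sample of $n$ units assigned by a fair lottery and followed for $T$ periods. If the first stage is bounded away from zero by period $k$, the rate for the effect at exposure $\tau$ is $n^{-1/2}$ when $k=1$ and $\min\{1,n^{-(T-k-\tau+1)/(2T)}\}$ when $k\ge2$. The lower bound holds with known first stages, no defiers and no negative weights. A linear program attains the rate, while for $k\ge2$ the recursive estimator is not uniformly consistent. I also obtain the rate when the bound on the first stage shrinks with $n$.

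## 1 Introduction

Instruments often act with a delay. Winners of a training lottery may wait for a course to open, and an instrument for fertility may take years to change family size. Researchers in these settings want to know how the effect of treatment evolves with exposure. Ferman and Tecchio (2025), henceforth FT, show that a recursion identifies these dynamic local average treatment effects (LATEs) when average effects do not vary with calendar time or across the relevant latent groups. Their only relevance condition is a nonzero first stage in period one. Under gradual take-up, that is the period in which the instrument is weakest.

This paper determines how far strength in a later period can replace strength in the first. I keep FT's assumptions, so every parameter is point identified, and I add bounded outcomes and random sampling from a fair lottery. Suppose the first stage reaches a fixed positive level by period $k\ge2$. The smallest worst-case error for the LATE at exposure $\tau$ is then of order

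$$
\min\Big\{1,\ n^{-\frac{T-k-\tau+1}{2T}}\Big\}.
$$

Uniformly consistent estimation is therefore possible with a fixed number $T$ of periods if and only if $T\ge k+\tau$. No fixed $T$ delivers the rate $n^{-1/2}$ that is available when $k=1$. Recovering that rate takes a number of periods of order $\log n$. One linear program attains these rates without knowing $k$, whereas the sample analog of FT's recursion is not uniformly consistent. The main result also allows the first stage to shrink with $n$. As a special case, it gives the weakest first-period first stage under which the dynamic LATEs can be estimated.

Three lines of work are related. The first concerns recursive identification of dynamic effects. Besides FT, it includes Cellini, Ferreira and Rothstein (2010), Bensnes, Huitfeldt and Leuven (2023), and Angrist et al. (2026), who implement the recursion by two-stage least squares (2SLS). To my knowledge, it contains no minimax analysis of delayed relevance. The examples behind the main lower bound also satisfy the monotonicity and strong wave ignorability conditions of Angrist et al. (2026), so those conditions do not improve the rates.

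The second concerns weak identification (Dufour 1997; Staiger and Stock 1997; Andrews and Cheng 2012). The closest paper is Cox (2022), who shows that bounds on parameters are informative under weak identification and builds tests that use them. Here, a bound on long-exposure effects yields a vanishing error for shorter exposures, and I find its exact order. The least favorable first-period first stages are also much larger than the $n^{-1/2}$ of weak-instrument asymptotics.

The third supplies tools. Reducing minimax risk to a modulus of continuity follows Donoho and Liu (1991) and Donoho (1994). Using later observations to stabilize a triangular convolution is an established idea for Volterra equations (Lamm 2000). The upper bound borrows the maximum term and central index of Wiman–Valiron theory (Hayman 1974), and the lower bound uses the $q$-binomial theorem. What is new is the evaluation of the worst-case modulus over first-stage paths, and the causal models that attain it.

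Section 2 sets up the model and explains the mechanism with two periods. Section 3 treats $T$ periods, covering the estimator (Section 3.1), the minimax rates (Section 3.2) and the limits of the recursion (Section 3.3). Section 4 concludes. The Appendix contains the proofs.

## 2 Two-period setting

I state the model for any $T\ge2$ and then set $T=2$. Unit $i$ has a binary instrument $Z_i$. Under instrument value $z$, it starts treatment in period $S_i(z)\in\{1,\dots,T,\infty\}$ and stays treated. Write $S_i=S_i(Z_i)$ and $D_{i,t}=\mathbf 1(S_i\le t)$.

The potential outcome at $t$ is $Y_{i,t}(0)$ if the unit is untreated and $Y_{i,t}(1,\tau)$ if it started at $t-\tau$. This notation imposes irreversibility and exclusion. The researcher observes $Z_i$, $S_i$ and the realized outcomes $Y_{i,1},\dots,Y_{i,T}$. First-period compliers are $C_1=\{S_i(1)=1<S_i(0)\}$. The reduced forms and first stages are

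$$
RF_t=\mathbb E[Y_{i,t}\mid Z_i=1]-\mathbb E[Y_{i,t}\mid Z_i=0],\qquad
FS_t=\mathbb E[D_{i,t}\mid Z_i=1]-\mathbb E[D_{i,t}\mid Z_i=0].
$$

**Assumption 2.1 (Instrument).** $Z_i$ is independent of the potential outcomes and start dates, $\mathbb P(S_i(0)=1<S_i(1))=0$, and $FS_1>0$.

**Assumption 2.2 (Homogeneity).** There are numbers $\Delta^0,\dots,\Delta^{T-1}$ such that, for $0\le\tau<t\le T$,

$$
\mathbb E[Y_{i,t}(1,\tau)-Y_{i,t}(0)\mid g]=\Delta^\tau .
$$

This holds for $g=C_1$. When $s=t-\tau\ge2$, it also holds for each group of positive probability of the form $\{S_i(z)=s<S_i(1-z)\}$ or $\{S_i(z)=s,\ S_i(1-z)=\ell\}$ with $\ell<s$.

**Assumption 2.3 (Sampling).** The $n$ units are independent and identically distributed, $\mathbb P(Z_i=1)=1/2$, and all potential outcomes lie in $[0,1]$.

Assumptions 2.1 and 2.2 express FT's Assumptions 3.1–3.3 in terms of start dates, and the $\Delta^\tau$ are their dynamic LATEs. Assumption 2.3 implies $|\Delta^\tau|\le1$.

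Index vectors in $\mathbb R^T$ from zero, with unit vectors $e_0,\dots,e_{T-1}$. Define the *first-stage path* $p$ by $p_s=FS_{s+1}-FS_s$, where $FS_0=0$. Let $\mathbf P$ be the lower triangular matrix with $(\mathbf Px)_s=\sum_{\ell\le s}p_{s-\ell}x_\ell$. FT's Proposition 3.2 states that, under Assumptions 2.1 and 2.2,

$$
\mathbf{RF}=\mathbf P\boldsymbol\Delta, \tag{1}
$$

where $\mathbf{RF}=(RF_1,\dots,RF_T)'$ and $\boldsymbol\Delta=(\Delta^0,\dots,\Delta^{T-1})'$. Solving (1) row by row is their recursion.

Let $\mathcal M(p)$ be the class of models that satisfy Assumptions 2.1–2.3 and have path $p$. Call $p$ *feasible* if this class is nonempty. For a class $\mathcal M$, the minimax risk is

$$
R_\tau(\mathcal M)=\inf_{\widetilde\Delta}\ \sup_{\mathcal M}\ \mathbb E\big|\widetilde\Delta-\Delta^\tau\big|,
$$

where the infimum is over all estimators. Thus $R_\tau(\mathcal M(p))$ is the risk of a researcher who knows the first stages. I write $a\asymp b$ when $a/b$ lies between two positive constants.

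### 2.1 A hard example

With $T=2$, Equation (1) offers two ways to learn $\Delta^0$:

$$
\frac{RF_1}{FS_1}=\Delta^0,\qquad
\frac{RF_2}{FS_2}=\Delta^0+\frac{FS_1}{FS_2}\,(\Delta^1-\Delta^0). \tag{2}
$$

Suppose $FS_2$ is strong. The first ratio has no bias, but its sampling error is of order $1/(\sqrt n\,FS_1)$. The second is estimated precisely, but it has a bias of order $FS_1$. Both errors are of order $n^{-1/4}$ when $FS_1=n^{-1/4}$.

No other use of the data does better. Let $n\ge16$ and $\varepsilon=n^{-1/4}$. Nobody is treated when $Z_i=0$. When $Z_i=1$, a share $\varepsilon$ starts in period one and a share $1/2$ starts in period two. Compare the effect vectors

$$
(\Delta^0,\Delta^1)=\pm\tfrac18\big(\varepsilon,-\tfrac12\big).
$$

Both give $RF_2=0$, and they give $RF_1=\pm1/(8\sqrt n)$, which is within sampling error of zero. Lemma A.1 constructs selection into start dates that hides every other difference between the two models. It shows that every estimator of $\Delta^0$ has risk at least $n^{-1/4}/10$ in one of them.

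### 2.2 The minimax rate

The better of the two errors in (2) is the right benchmark for every path with a strong second period.

**Proposition 2.1.** *Let $T=2$ and fix $\kappa\in(0,1/2]$. For every feasible path with $|FS_2|\ge\kappa$,*

$$
R_0(\mathcal M(p))\asymp \frac1{\sqrt n}+\min\Big\{\frac1{\sqrt n\,FS_1},\ FS_1\Big\},
$$

*with constants that depend only on $\kappa$. An estimator that does not know $p$ attains this order.*

*Proof.* Take $T=2$ and $\tau=0$ in Propositions 3.1 and 3.3. ∎

The risk is not monotone in the strength of the first period. It has order $n^{-1/2}$ when $FS_1$ is strong and also when $FS_1\le n^{-1/2}$. The hardest case lies in between, at $FS_1\asymp n^{-1/4}$. There, a test of first-period relevance rejects $FS_1=0$ with probability tending to one.

## 3 $T$-periods setting

With more periods, each additional reduced form helps correct the bias in earlier effects. It also brings in one more unknown effect. This section finds the net gain.

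### 3.1 Estimation with $T$ periods

Estimate the reduced forms and the path by

$$
\widehat{RF}_t=\frac1n\sum_{i=1}^n(2Z_i-1)(2Y_{i,t}-1),\qquad
\widehat p_s=\frac1n\sum_{i=1}^n(2Z_i-1)\big(2\cdot\mathbf 1(S_i=s+1)-1\big).
$$

Build $\widehat{\mathbf P}$ from $\widehat p$, let $\|c\|_*=\sum_{s=0}^{T-1}2^{-s-1}|c_s|$, and define

$$
\widehat{\boldsymbol\Delta}\in\operatorname*{arg\,min}_{b\in[-1,1]^T}\big\|\widehat{\mathbf P}b-\widehat{\mathbf{RF}}\big\|_*, \tag{3}
$$

with ties broken lexicographically. This is a linear program. It returns the recursive estimate whenever that estimate exists and lies in $[-1,1]^T$.

Its performance is governed by the largest change in $\Delta^\tau$ that keeps effects bounded and moves the reduced forms by no more than sampling error:

$$
\omega_\tau(p)=\max\big\{|x_\tau|:\ \|x\|_1\le1,\ \|\mathbf Px\|_2\le n^{-1/2}\big\}. \tag{4}
$$

**Proposition 3.1.** *For every feasible $p$ and every $\tau\in\{0,\dots,T-1\}$,*

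$$
\frac{\omega_\tau(p)}{10}\ \le\ R_\tau(\mathcal M(p))\ \le\ \sup_{\mathcal M(p)}\mathbb E\big|\widehat\Delta^\tau-\Delta^\tau\big|\ \le\ 7\cdot2^T\,\omega_\tau(p).
$$

*Proof.* Given in Appendix A.1. ∎

For fixed $T$, then, (3) is rate optimal at each path separately. Neither knowledge of the first stages nor use of the joint distribution of outcomes and start dates improves its worst-case order.

### 3.2 Minimax rates with $T$ periods

For $k\in\{1,\dots,T\}$, let $\mathcal M(k,\kappa)$ be the class of models that satisfy Assumptions 2.1–2.3 and

$$
\max_{t\le k}|FS_t|\ge\kappa .
$$

Let $h=k-1+\tau$ be the delay plus the exposure. Let $J$ be the set of integers $j\ge0$ with $1\le k-1+j\le T-1$. With the convention $\kappa^{-1/0}=\infty$, define

$$
\Lambda=\max_{j\in J}\ \min\Big\{\kappa^{-1/j},\ (\kappa\sqrt n)^{1/(T-j)}\Big\},
\qquad
\psi=\min\Big\{1,\ \frac{\Lambda^{h}}{\kappa\sqrt n}\Big\}. \tag{5}
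$$

The following is the main result.

**Proposition 3.2.** *Let $T\ge2$, $1\le k\le T$, $0\le\tau\le T-1$ and $n^{-1/2}\le\kappa\le1/2$. Then*

$$
c\,\psi\ \le\ R_\tau(\mathcal M(k,\kappa))\ \le\ \sup_{\mathcal M(k,\kappa)}\mathbb E\big|\widehat\Delta^\tau-\Delta^\tau\big|\ \le\ C\,\psi,
$$

*where $c=(6k)^{-h}/10$, $C=26k\,(10k\cdot25^{N})^{h}$ and $N=\min\{T-1,\ k-1+\lfloor\log_2(1/\kappa)\rfloor\}$.*

*The lower bound already holds over two models with the same first stages and with $FS_k\ge\kappa$. In both, outcomes are binary, nobody is treated when $Z_i=0$, and every latent group has the same average effects.*

*Proof.* Given in Appendices A.2 and A.3. ∎

The factor $1/(\kappa\sqrt n)$ is the error of a static Wald estimator. Each period of delay and each period of exposure multiplies it by $\Lambda$. In the least favorable model, $j$ is the number of periods for which take-up keeps growing after period $k$. The formula simplifies when $\kappa$ is fixed.

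**Corollary 3.1.** *Fix $k$, $\tau$ and $\kappa\in(0,1/2]$. For $n\ge\kappa^{-2}$ and $T\ge\max\{2,k,\tau+1\}$,*

$$
R_\tau(\mathcal M(k,\kappa))\asymp
\begin{cases}
n^{-1/2}&\text{if }k=1,\\[2pt]
\min\big\{1,\ n^{-(T-k-\tau+1)/(2T)}\big\}&\text{if }k\ge2,
\end{cases}
$$

*with constants that depend on neither $n$ nor $T$. Suppose $k\ge2$. For fixed $T$, the risk tends to zero if and only if $T\ge k+\tau$. For $T=T_n$, the risk is $O(n^{-1/2})$ if and only if $\liminf T_n/\log n>0$.*

*Proof.* Given in Appendix A.4. ∎

To see where the exponent comes from, identify a vector $x$ with the polynomial $\sum_s x_sw^s$. Then $\mathbf Px$ lists the first $T$ coefficients of $p(w)x(w)$. The hard models split the polynomial $\varepsilon^T\pm w^T$ into a factor with positive coefficients, which serves as the take-up path, and a cofactor, which serves as the effect vector. For $T=4$ and $k=3$, the split is

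$$
\big(\varepsilon^2+\sqrt2\,\varepsilon w+w^2\big)\big(\varepsilon^2-\sqrt2\,\varepsilon w+w^2\big)=\varepsilon^4+w^4 .
$$

Effects proportional to $(\varepsilon^2,-\sqrt2\,\varepsilon,1,0)$ move $RF_1$ by order $\varepsilon^4$ and leave the other three reduced forms unchanged. Setting $\varepsilon\asymp n^{-1/8}$ gives errors of order $n^{-1/4}$, $n^{-1/8}$ and $1$ for $\tau=0,1,2$. In general, for fixed $T$ and $\kappa$ with $k\ge2$ and $h\le T$, the hard path has $FS_1\asymp n^{-(k-1)/(2T)}$. Hence $\sqrt n\,FS_1\to\infty$.

The case $k=1$ shows how weak FT's own relevance condition can be.

**Corollary 3.2.** *Fix $T\ge2$ and $\tau\le T-1$, and let $n^{-1/2}\le\kappa_n\le1/2$. Then $R_\tau(\mathcal M(1,\kappa_n))\to0$ if and only if $\kappa_n\,n^{(T-\tau)/(2T)}\to\infty$.*

*Proof.* Given in Appendix A.4. ∎

When the second period is strong, the slow rate does not need a specially chosen path. The order of the risk depends on the path only through $FS_1$.

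**Proposition 3.3.** *Fix $T\ge2$ and $\kappa\in(0,1/2]$. For every feasible $p$ with $|FS_2|\ge\kappa$ and every $\tau\le T-1$,*

$$
R_\tau(\mathcal M(p))\asymp\frac1{\sqrt n}+\min\Big\{\frac1{\sqrt n\,FS_1^{\,\tau+1}},\ FS_1^{\,T-1-\tau}\Big\},
$$

*with constants that depend only on $T$ and $\kappa$.*

*Proof.* Given in Appendix A.5. ∎

**Remark 1.** Negative weights do not cause these rates. In the hard models of Proposition 3.2, no unit with $Z_i=0$ is ever treated, so all weights in FT's decomposition are nonnegative. Conversely, suppose $FS_1\ge\dots\ge FS_T\ge0$, where FT show that any strict decrease forces negative weights. Then $\sum_{s\ge1}|p_s|\le FS_1$, and forward substitution in (4) gives $\omega_\tau(p)\le(\tau+1)/(\sqrt n\,FS_1)$. For fixed $T$, these paths allow the static Wald rate at every exposure.

**Remark 2.** The rate $\psi$ also governs confidence intervals. Fix $\alpha\in(0,1/5]$. By Lemma A.1 and Appendix A.2, any interval with coverage $1-\alpha$ over $\mathcal M(k,\kappa)$ has worst-case expected length at least $c\psi$. For the converse, follow Anderson and Rubin (1949) and project the set

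$$
\big\{b\in[-1,1]^T:\ \|\widehat{\mathbf P}b-\widehat{\mathbf{RF}}\|_*\le3/(\alpha\sqrt n)\big\}
$$

onto coordinate $\tau$. Coverage follows from (6) below and Markov's inequality. By (6) and (12), the expected length is at most $C\psi$ times a constant that depends only on $\alpha$.

### 3.3 Limits of the recursion with $T$ periods

Call an estimator of $\Delta^\tau$ *recursive* if it depends only on the instrument and on the treatments and outcomes of periods $1,\dots,\tau+1$. Since $\mathbf P$ is lower triangular, the sample analog of FT's formula is recursive. So are the equivalent just-identified 2SLS estimator without covariates and versions that truncate each step to $[-1,1]$.

**Proposition 3.4.** *Let $T\ge2$, $\tau\le T-1$ and $0<\kappa\le1/2$. The worst-case risk of any recursive estimator over $\mathcal M(k,\kappa)$ is at least*

$$
\frac1{10}\min\Big\{\frac1{\tau+1},\ \frac1{2^\tau\kappa^{\tau+1}\sqrt n}\Big\}\quad\text{if }k=1,
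\qquad\qquad
\frac1{10(\tau+1)}\quad\text{if }k\ge2 .
$$

*Proof.* Given in Appendix A.6. ∎

For $k\ge2$, no recursive estimator is uniformly consistent, although (3) is whenever $\kappa$ is fixed and $T\ge k+\tau$. For $k=1$, a recursive estimator needs $\kappa_n\gg n^{-1/(2\tau+2)}$. This is strictly more than Corollary 3.2 requires when $0<\tau<T-1$. With ten periods and $\tau=2$, for example, the recursion needs $FS_1\gg n^{-1/6}$, while (3) needs only $FS_1\gg n^{-2/5}$.

## 4 Conclusion

Periods after $\tau+1$ play no role in identifying the dynamic LATE at exposure $\tau$. With bounded outcomes and gradual take-up, they determine how well it can be estimated. A first stage that is strong by period $k\ge2$ supports uniformly consistent estimation once $T\ge k+\tau$. Each period of delay or exposure then removes $1/(2T)$ from the exponent of the parametric rate, and no estimator avoids this loss.

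These are statements about rates. The constants are not sharp, and those in the upper bounds are too large to guide the choice of a sample size. The gain over the recursion also relies on a known range for the outcomes and on homogeneity holding in the later periods. The lower bounds continue to hold in any larger class of models.

## References

Anderson, T. W. and H. Rubin (1949). "Estimation of the parameters of a single equation in a complete system of stochastic equations". *Annals of Mathematical Statistics* 20.

Andrews, D. W. K. and X. Cheng (2012). "Estimation and inference with weak, semi-strong, and strong identification". *Econometrica* 80.

Andrews, G. E. (1976). *The Theory of Partitions*. Addison-Wesley.

Angrist, J. D., B. Ferman, C. Gao, P. Hull, O. Tecchio and R. W. Yeh (2026). "Instrumental variables with time-varying exposure: Dynamic effects of revascularization on quality of life". arXiv:2501.01623.

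Bensnes, S., I. Huitfeldt and E. Leuven (2023). "Reconciling estimates of the long-term earnings effect of fertility". Working paper.

Cellini, S. R., F. Ferreira and J. Rothstein (2010). "The value of school facility investments: Evidence from a dynamic regression discontinuity design". *Quarterly Journal of Economics* 125.

Cox, G. (2022). "Weak identification with bounds in a class of minimum distance models". arXiv:2012.11222.

Donoho, D. L. (1994). "Statistical estimation and optimal recovery". *Annals of Statistics* 22.

Donoho, D. L. and R. C. Liu (1991). "Geometrizing rates of convergence, II". *Annals of Statistics* 19.

Dufour, J.-M. (1997). "Some impossibility theorems in econometrics with applications to structural and dynamic models". *Econometrica* 65.

Ferman, B. and O. Tecchio (2025). "Dynamic LATEs with a static instrument". arXiv:2305.18114, first posted in 2023.

Hayman, W. K. (1974). "The local growth of power series: A survey of the Wiman–Valiron method". *Canadian Mathematical Bulletin* 17.

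Lamm, P. K. (2000). "A survey of regularization methods for first-kind Volterra equations". In *Surveys on Solution Methods for Inverse Problems*. Springer.

Staiger, D. and J. H. Stock (1997). "Instrumental variables regression with weak instruments". *Econometrica* 65.

## A Proofs

Throughout, $m=k-1$. For a feasible path, $p_s=\mathbb P(S_i(1)=s+1)-\mathbb P(S_i(0)=s+1)$. Hence $p_0>0$, and the positive parts $p_s^+$ and negative parts $p_s^-$ each sum to at most one. I drop the index $i$.

### A.1 Proof of Proposition 3.1

The lower bounds all use Le Cam's two-point method through the following construction.

**Lemma A.1.** *Suppose $p_0>0$, $\sum_sp_s^+\le1$ and $\sum_sp_s^-\le1$. Let $T'\le T$, and let $x\in\mathbb R^T$ satisfy $\|x\|_1\le1$ and $\sum_{s<T'}(\mathbf Px)_s^2\le1/n$. Then $\mathcal M(p)$ contains two models with binary outcomes, in which every latent group has average effects $x/8$ and $-x/8$ respectively, such that:*

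1. *Every estimator of $\Delta^\tau$ based on the instrument and periods $1,\dots,T'$ has risk at least $|x_\tau|/10$ in one of them.*
2. *Every interval based on those data with coverage at least $4/5$ in both has expected length at least $|x_\tau|/10$.*

*If all $p_s\ge0$, then $S(0)=\infty$ in both models.*

*Proof.* **Start dates.** Draw $S(1)$ and $S(0)$ independently, with $\mathbb P(S(1)=s+1)=p_s^+$, $\mathbb P(S(0)=s+1)=p_s^-$, and the remaining mass at $\infty$. The path is $p$. Since $S(0)\ge2$, there are no first-period defiers. The two dates coincide only when both are infinite.

**Conditional means.** Let $\theta=\pm x/8$, and set $\theta_{t-s}=0$ when $s>t$. Define

$$
\bar\theta_t=\mathbb E\,\theta_{t-S(0)},\qquad \mu_t=\bar\theta_t-\theta_{t-S(0)}-\theta_{t-S(1)}.
$$

Given $(S(0),S(1))$, I give $Y_t(0)$ mean $\frac12+\mu_t$ and $Y_t(1,\ell)$ mean $\frac12+\mu_t+\theta_\ell$. These means lie in $[0,1]$ because $\|\theta\|_\infty\le1/8$. They imply Assumption 2.2 with $\boldsymbol\Delta=\theta$.

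Let $Y^z$ be the vector of potential outcomes that is revealed when $Z=z$. Its coordinate $t$ must have mean $\frac12+a^z_t$, where

$$
a_t^z=\bar\theta_t-\theta_{t-S(1-z)},\qquad \sum_t|a^z_t|\le2\|\theta\|_1\le\tfrac14 .
$$

**Joint law.** For $a$ with $\sum_t|a_t|\le1/2$, define a distribution on $\{0,1\}^T$ by

$$
G_a(y)=2^{-T}\Big(1+2\sum_{t=1}^Ta_t(2y_t-1)\Big).
$$

Coordinate $t$ has mean $\frac12+a_t$. The map $a\mapsto G_a$ is affine. The marginal on any set of coordinates has the same form and involves only the corresponding $a_t$.

The vectors $Y^0$ and $Y^1$ share the variables $Y_t(0)$ for $t<\min\{S(0),S(1)\}$ and no others. On those coordinates $a^0_t=a^1_t$. Given the start dates, we can therefore draw the shared block from its common marginal and complete each vector so that $Y^z\sim G_{a^z}$. Draw all remaining potential outcomes as conditionally independent Bernoulli variables with the prescribed means. Draw $Z$ as an independent fair coin. The resulting model belongs to $\mathcal M(p)$.

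**Observed law.** The law of $(Z,S)$ does not depend on $\theta$. The vector $a^z$ is independent of $S(z)$, with $\mathbb Ea^1_t=0$ and $\mathbb Ea^0_t=-(\mathbf P\theta)_{t-1}$. Since $G_a$ is affine in $a$, the outcome vector given $(Z,S)$ has law $G_0$ if $Z=1$ and $G_{-\mathbf P\theta}$ if $Z=0$.

Keep only the first $T'$ outcomes. The $\chi^2$ divergence of one observation from its law at $\theta=0$ is

$$
\tfrac12\cdot4\sum_{s<T'}(\mathbf P\theta)_s^2\le\frac1{32n}.
$$

For the sample, the divergence is at most $e^{1/32}-1$. Total variation distance is at most $\frac12\sqrt{\chi^2}$. By the triangle inequality, the two sample laws are within total variation $(e^{1/32}-1)^{1/2}<1/5$ of each other.

**Conclusion.** The two values of $\Delta^\tau$ differ by $|x_\tau|/4$. The two risks of any estimator therefore sum to at least $(|x_\tau|/4)(4/5)$, which gives the first claim. An interval with coverage $4/5$ in both models contains both values with probability at least $1-\frac15-\frac15-\frac15=\frac25$ in either model. This gives the second claim. ∎

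The lower bound in Proposition 3.1 is Lemma A.1 with $T'=T$.

For the upper bound, note that $\widehat{RF}_t$ and $\widehat p_s$ are unbiased and have variance at most $1/n$. Define

$$
\xi=\sum_{s=0}^{T-1}2^{-s-1}\Big(|\widehat{RF}_{s+1}-RF_{s+1}|+\sum_{u\le s}|\widehat p_u-p_u|\Big).
$$

By (1) and $\sum_{s\ge0}2^{-s-1}(s+2)=3$,

$$
\sup_{b\in[-1,1]^T}\big\|(\widehat{\mathbf P}b-\widehat{\mathbf{RF}})-\mathbf P(b-\boldsymbol\Delta)\big\|_*\le\xi,
\qquad \mathbb E\xi\le\frac3{\sqrt n}. \tag{6}
$$

The objective in (3) is at most $\xi$ at $b=\boldsymbol\Delta$, and hence also at the minimizer. The error $x=\widehat{\boldsymbol\Delta}-\boldsymbol\Delta$ therefore satisfies

$$
\|x\|_\infty\le2,\qquad \|\mathbf Px\|_*\le2\xi . \tag{7}
$$

It follows that $\|x\|_1\le2T$ and $\|\mathbf Px\|_2\le2^{T+1}\xi$. So $x/(2T+2^{T+1}\sqrt n\,\xi)$ satisfies the constraints in (4), and

$$
\mathbb E|x_\tau|\le(2T+6\cdot2^T)\,\omega_\tau(p)\le7\cdot2^T\omega_\tau(p).\qquad∎
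$$

### A.2 Proof of Proposition 3.2: lower bound

**Lemma A.2.** *For $1\le d\le T-1$, let*

$$
Q_d(w)=\prod_{u=1}^d\big(w+e^{\mathrm i(2u-d-1)\pi/T}\big)=\sum_{s=0}^dq_{d,s}w^s .
$$

*Then every $q_{d,s}$ is real and at least one, $Q_d(w)\le(1+w)^d$ for $w\ge0$, and*

$$
Q_d(w)\,Q_{T-d}(-w)=1+(-1)^{T-d}w^T. \tag{8}
$$

*Proof.* The $q$-binomial theorem (G. E. Andrews 1976, Theorem 3.3), written in symmetric form and evaluated at $q=e^{2\pi\mathrm i/T}$, gives

$$
q_{d,s}=q_{d,d-s}=\prod_{u=1}^s\frac{\sin((d+1-u)\pi/T)}{\sin(u\pi/T)}.
$$

For $u\le s\le d/2$ we have $u\le d+1-u\le T-u$, so each factor is at least one. Symmetry covers $s>d/2$. The bound on $Q_d(w)$ follows from the triangle inequality applied to each linear factor.

The roots of $Q_{T-d}(-w)$ lie on the unit circle, with arguments running from $-(T-d-1)\pi/T$ to $(T-d-1)\pi/T$ in steps of $2\pi/T$. The roots of $Q_d(w)$ continue this progression from $(T-d+1)\pi/T$ to $(T+d-1)\pi/T$. Together they form a regular $T$-gon, so the product has only a constant term and a term in $w^T$. These coefficients are $1$ and $(-1)^{T-d}$. ∎

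By Lemma A.1, it suffices to find $p$ and $x$ with

$$
p\ge0,\quad p_0>0,\quad \sum_sp_s\le1,\quad \sum_{s\le m}p_s\ge\kappa,
$$

$$
\|x\|_1\le1,\quad\|\mathbf Px\|_2\le n^{-1/2},\quad |x_\tau|\ge(6k)^{-h}\psi .
$$

**Reduction to $h\le T$.** If $h>T$, replace $k$ by $k'=T-\tau+1$, which satisfies $2\le k'<k$. For $k'$ we have $h'=T$, and $j=0$ is allowed in (5), so $\psi'=1$. A pair $(p,x)$ that works for $k'$ also works for $k$. We may thus assume $h\le T$.

Set $L=\min\{\Lambda,(\kappa\sqrt n)^{1/h}\}$ if $h\ge1$, and $L=1$ if $h=0$. Then $L\ge1$ and $\psi=L^h/(\kappa\sqrt n)$.

**Case $L<6k$.** Take $p=\kappa e_0$ and $x=e_\tau/(\kappa\sqrt n)$. All the requirements hold, since $|x_\tau|=L^{-h}\psi$.

**Case $L\ge6k$.** Let $j^*$ attain the maximum in (5). Put $j=\min\{j^*,T-h\}$ and $d=m+j=\min\{m+j^*,T-\tau\}$. Then

$$
1\le d\le T-1,\qquad \tau\le T-d,\qquad \kappa L^j\le1,\qquad L^{T-j}\le\kappa\sqrt n. \tag{9}
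$$

The third inequality holds because $L^j\le\Lambda^{j^*}\le1/\kappa$. The fourth follows from $L\le\Lambda$ if $j=j^*$, and from $T-j=h$ otherwise.

Let $\varepsilon=3/L$, so that $\varepsilon\le1/(2k)$ and $1+1/\varepsilon\le L/2$. Define $p$ and $x$ as the coefficient vectors of

$$
p(w)=\kappa\,\varepsilon^{m}\,Q_d(w/\varepsilon),\qquad
x(w)=\frac{Q_{T-d}(-w/\varepsilon)}{\kappa\sqrt n\,\varepsilon^{m}}.
$$

Both polynomials have degree at most $T-1$. By Lemma A.2, $p\ge0$, $p_0=\kappa\varepsilon^m>0$ and $p_m\ge\kappa$. Moreover,

$$
\sum_sp_s\le\kappa\,\varepsilon^m(1+1/\varepsilon)^{m+j}\le(1+\varepsilon)^m\,\kappa\,(L/2)^j\le e^{1/2}\cdot\tfrac12<1 .
$$

Here $\kappa(L/2)^j\le1/2$ follows from $\kappa\le1/2$ if $j=0$, and from (9) if $j\ge1$.

By (8), $p(w)x(w)=n^{-1/2}\big(1\pm(w/\varepsilon)^T\big)$, so $\mathbf Px=n^{-1/2}e_0$. By Lemma A.2 and (9),

$$
\|x\|_1\le\frac{\varepsilon^{-m}(1+1/\varepsilon)^{T-d}}{\kappa\sqrt n}\le\frac{L^{T-j}}{\kappa\sqrt n}\le1,
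\qquad
|x_\tau|=\frac{q_{T-d,\tau}\,\varepsilon^{-h}}{\kappa\sqrt n}\ge3^{-h}\psi .
$$

This verifies all the requirements. ∎

### A.3 Proof of Proposition 3.2: upper bound

Fix a model in $\mathcal M(k,\kappa)$ with path $p$. The proof finds a radius at which one term of the polynomial $p(w)$ dominates the rest, and then inverts (1) around that term.

**Step 1: locating the largest term.** For $r>0$, let $\nu(r)$ be the smallest index that maximizes $|p_s|r^s$. The function $\nu$ is nondecreasing. Since $\max_{t\le k}|FS_t|\ge\kappa$, some $s\le m$ has $|p_s|\ge\kappa/k$. Hence, for $r\le1$,

$$
r^{\nu(r)}\ \ge\ |p_{\nu(r)}|\,r^{\nu(r)}\ \ge\ \frac\kappa k\,r^m. \tag{10}
$$

Let $r_0=1/(2k\Lambda)$, which is at most $1/2$ because $\Lambda\ge1$. Suppose $r\le r_0$ and $j=\nu(r)-m\ge1$. Then (10) gives $\kappa/k\le r^j\le(2\Lambda)^{-j}/k$, that is,

$$
(2\Lambda)^j\le1/\kappa. \tag{11}
$$

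In particular, $\nu(r)\le N$ for all $r\le r_0$.

**Step 2: a dominant term.** Among the $N+2$ radii $25^{-u}r_0$, $u=0,\dots,N+1$, two consecutive ones have the same value of $\nu$. Call this value $d$, and let $r$ be the geometric mean of the two radii. Then $\nu(r/5)=\nu(r)=\nu(5r)=d$, and

$$
r\le r_0,\qquad 1/r\le10k\cdot25^N\Lambda .
$$

Comparing terms at radius $5r$ for $s>d$, and at radius $r/5$ for $s<d$, gives $|p_s|r^s\le5^{-|s-d|}|p_d|r^d$. Therefore

$$
\sum_{s\ne d}|p_s|r^s\le\tfrac12|p_d|r^d .
$$

**Step 3: inversion.** Take any $x\in\mathbb R^T$ with $\|x\|_\infty\le2$. Let $\ell$ maximize $|x_\ell|r^\ell$, and let $M$ be the maximum. There are two cases.

Suppose $d+\ell\le T-1$. Row $d+\ell$ of $\mathbf Px$, Step 2 and (10) give

$$
2\|\mathbf Px\|_*\ \ge\ |(\mathbf Px)_{d+\ell}|\,r^{d+\ell}\ \ge\ \tfrac12|p_d|r^dM\ \ge\ \frac{\kappa\,r^m}{2k}\,M .
$$

Thus $M\le4k\|\mathbf Px\|_*\,r^{-m}/\kappa$.

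Suppose instead $d+\ell\ge T$. Then $d\ge1$, so $j=\max\{d-m,0\}$ belongs to $J$. We have $\Lambda<\kappa^{-1/j}$, by (11) if $j\ge1$ and by convention if $j=0$. The definition of $\Lambda$ as a maximum then forces $\Lambda\ge(\kappa\sqrt n)^{1/(T-j)}$. Since $r\le1/\Lambda$,

$$
M\le2r^{T-d}\le2r^{T-j-m}\le\frac{2r^{-m}}{\kappa\sqrt n}.
$$

In both cases $|x_\tau|\le Mr^{-\tau}$, and so

$$
|x_\tau|\le\big(4k\sqrt n\,\|\mathbf Px\|_*+2\big)\,(10k\cdot25^N)^h\,\frac{\Lambda^h}{\kappa\sqrt n}. \tag{12}
$$

**Step 4: expectation.** Apply (12) to $x=\widehat{\boldsymbol\Delta}-\boldsymbol\Delta$. By (6) and (7), the first factor has expectation at most $24k+2\le26k$. Also $|x_\tau|\le2\le C$. Hence $\mathbb E|x_\tau|\le C\psi$. ∎

### A.4 Proofs of Corollaries 3.1 and 3.2

For fixed $(k,\tau,\kappa)$, the constants in Proposition 3.2 are bounded above and away from zero, uniformly in $n$ and $T$. Every term in (5) with $j\ge1$ lies in $[1,1/\kappa]$. If $k=1$ there are no other terms, so $\psi\asymp n^{-1/2}$.

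If $k\ge2$, the term $j=0$ equals $(\kappa\sqrt n)^{1/T}$, so

$$
\kappa\,n^{1/(2T)}\le\Lambda\le n^{1/(2T)}/\kappa .
$$

Thus $\psi\asymp\min\{1,n^{-1/2+h/(2T)}\}$ with $h\ge1$. For fixed $T$, this vanishes if and only if $h<T$. It is $O(n^{-1/2})$ if and only if $(\log n)/T_n$ is bounded. This proves Corollary 3.1.

For Corollary 3.2, $T$ is fixed, so the constants are bounded uniformly in $\kappa=\kappa_n$. If $\tau=0$, then $\psi=1/(\kappa\sqrt n)$ and the claim follows. For $\tau\ge1$, put

$$
A=\kappa\,n^{(T-\tau)/(2T)},\qquad \lambda=(\kappa\sqrt n)^{1/\tau},\qquad \lambda_0=\kappa^{-1/(T-\tau)}.
$$

Then $\psi=\min\{1,\Lambda/\lambda\}^\tau$ and $\lambda/\lambda_0=A^{T/(\tau(T-\tau))}$.

The term $j=T-\tau$ in (5) equals $\min\{\lambda_0,\lambda\}$. Hence $\psi\to0$ requires $A\to\infty$.

Conversely, the terms with $j\ge T-\tau$ are at most $\lambda_0$, and the others are at most $(\kappa\sqrt n)^{1/(\tau+1)}$. If $A\to\infty$, then $\kappa\sqrt n\to\infty$ as well, and both bounds are $o(\lambda)$. ∎

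### A.5 Proof of Proposition 3.3

Write $\varepsilon=FS_1$ and $\delta=n^{-1/2}$. Constants in this proof depend only on $T$ and $\kappa$, and $K$ may change from line to line. By Proposition 3.1, it suffices to show

$$
\omega_\tau(p)\asymp\delta+\min\{\delta\varepsilon^{-\tau-1},\ \varepsilon^{T-1-\tau}\}. \tag{13}
$$

Since $\|p\|_1\le2$, the vector $\delta e_\tau/2$ satisfies the constraints in (4). So $\omega_\tau(p)\ge\delta/2$.

Now let $x$ be any vector that satisfies those constraints. Put $M_\ell=\max_{u\le\ell}|x_u|$ and $M_{-1}=0$. Row $\ell$ of $\mathbf Px$ gives $\varepsilon|x_\ell|\le\delta+2M_{\ell-1}$. By induction,

$$
|x_\tau|\le\delta\,(3/\varepsilon)^{\tau+1}. \tag{14}
$$

These two bounds prove (13) when $\varepsilon$ exceeds any given constant $\varepsilon_0>0$. Assume from now on that $\varepsilon\le\varepsilon_0\le\kappa/2$, so that $|p_1|\ge\kappa/2$.

**Upper bound.** For $\ell\le T-2$, row $\ell+1$ gives

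$$
\tfrac\kappa2|x_\ell|\le\delta+\varepsilon M_{\ell+1}+2M_{\ell-1}.
$$

Since $M_\ell$ is nondecreasing, induction on $\ell$ yields $M_\ell\le K(\delta+\varepsilon M_{\ell+1})$. Iterating and using $M_{T-1}\le1$ gives $|x_\tau|\le K(\delta+\varepsilon^{T-1-\tau})$. Together with (14), this is the upper bound in (13).

**Lower bound.** Let $v=\mathbf P^{-1}e_0$ and $y_s=\varepsilon^{s+1}v_s$. Then $y_0=1$ and

$$
y_s=-\sum_{u=1}^sp_u\,\varepsilon^{u-1}y_{s-u}\qquad(s\ge1).
$$

By induction, $|y_s-(-p_1)^s|\le K\varepsilon$. For $\varepsilon_0$ small enough, it follows that $|v_s|\asymp\varepsilon^{-s-1}$ for all $s\le T-1$. Hence $x=K^{-1}\min\{\delta,\varepsilon^T\}\,v$ satisfies the constraints in (4) for a large enough $K$. This vector has $|x_\tau|\asymp\min\{\delta\varepsilon^{-\tau-1},\varepsilon^{T-1-\tau}\}$. Together with $\omega_\tau(p)\ge\delta/2$, this is the lower bound in (13). ∎

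### A.6 Proof of Proposition 3.4

For $0<\varepsilon\le1/2$, take $p=(\varepsilon,\frac12,0,\dots,0)$ and

$$
\beta=\min\Big\{\frac1{\tau+1},\ \frac1{2^\tau\varepsilon^{\tau+1}\sqrt n}\Big\}.
$$

Let $x_\ell=\beta(-2\varepsilon)^{\tau-\ell}$ for $\ell\le\tau$, and $x_\ell=0$ otherwise. Then $\|x\|_1\le1$, $|(\mathbf Px)_0|\le n^{-1/2}$, and $(\mathbf Px)_s=0$ for $1\le s\le\tau$. By Lemma A.1 with $T'=\tau+1$, every recursive estimator has worst-case risk at least $\beta/10$ over $\mathcal M(p)$.

For $k=1$, choose $\varepsilon=\kappa$. For $k\ge2$, we have $FS_2>1/2\ge\kappa$ for every $\varepsilon$, and the choice $\varepsilon=\frac12n^{-1/(2\tau+2)}$ gives $\beta=1/(\tau+1)$. ∎
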